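# RPLSS with prescribed row blocks: sharp rates for cyclic, reordered and repartitioned sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized projected linear systems solver (RPLSS) of Xiao, Li and Needell reads a subset of the rows at each step and orthogonalizes every update against all earlier ones. It is intended for problems with missing rows, but its analysis requires uniformly random subsets. We determine its worst-case convergence when the subsets are prescribed. Suppose that each sweep reads all rows in $q$ disjoint blocks, and let $\kappa$ be the condition number of the matrix. For fixed blocks in cyclic order, the number of sweeps per factor $e$ of error reduction is asymptotically $\frac1\pi\kappa\log q$. Thus the method keeps the conjugate gradient dependence on $\kappa$ without any parameter, and no other sequence of orders is asymptotically better. If the order may change between sweeps, the count is $\Theta(\kappa\sqrt q)$ for $q\le\kappa^2$ and $\Theta(\kappa^2\log^2(eq/\kappa^2))$ otherwise. If the blocks themselves may change, it is asymptotically $\frac{2}{\pi^2}\kappa^2\log^2q$, and acceleration is lost already for $q=2$. The upper bounds extend to the column-action solver and to flexible conjugate gradients with finitely many preconditioners.

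## 1. Introduction

Consider a consistent linear system

$$Ax=b,\tag{1.1}$$

where $0\ne A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ are given, and only some of the rows are available at any one time. The RPLSS Gaussian Kaczmarz method (RPLSS-GK) of Xiao, Li and Needell [19] is designed for this situation. It takes the available entries of the residual as a new sketch vector and projects onto all sketched equations collected so far.

The convergence analysis in [19] assumes that the available rows form a fresh uniform sample at every step. Often they do not. Tomographic data are processed in ordered subsets [9], and streamed data arrive in an order that the solver does not control. With all rows available, the method reduces to conjugate gradients in Craig's form. In this paper we ask how much of that speed survives when the missing rows are not missing at random. The answer depends on whether the same rows always arrive together, and on whether they arrive in the same order.

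### 1.1. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $e_j$ for the $j$-th unit vector. The condition number is $\kappa(A)=\|A\|/\sigma_{\min}(A)$, where $\sigma_{\min}$ is the smallest nonzero singular value. For a set $\tau$ of rows, $D_\tau$ is the coordinate projector onto $\tau$. Let $x_\star$ be the solution of (1.1) closest to $x_0$, and put

$$u_k=x_\star-x_k,\qquad r_k=b-Ax_k=Au_k .$$

The relations $\asymp$ and $\gtrsim$ hide absolute constants. We assume exact arithmetic and set

$$S_q=\sum_{j=1}^{q-1}\frac1{2\sin(\pi j/q)}=\frac q\pi\log q+O(q).$$

A *schedule* is a sequence $\tau_1,\tau_2,\dots$ of nonempty sets of rows, and step $k$ *reads* $\tau_k$. A *sweep* consists of $q$ consecutive steps whose sets partition the rows. For a class of schedules made of sweeps, let $W_N$ be the supremum of $\|u_{Nq}\|/\|u_0\|$ over the class, over all systems with $\kappa(A)\le\kappa$, and over all $x_0\neq x_\star$. Then

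$$\nu=\limsup_{N\to\infty}\frac{N}{\log(1/W_N)}$$

is the worst-case number of sweeps per factor $e$. We use four classes.

- $\nu_\Pi$: one partition is read in the orders given by a sequence $\Pi$ of permutations.
- $\nu_{\rm cyc}$: the special case in which all these permutations are the identity.
- $\nu_{\rm ord}$: one partition is read in arbitrary orders.
- $\nu_{\rm part}$: every sweep may use its own partition.

### 1.2. Projection methods with memory

Randomized Kaczmarz [16] and sketch-and-project methods [6] discard each sketch after using it. The solver PLSS of Brust and Saunders [3] keeps all of them, and RPLSS-GK combines this memory with row sampling. For a sampling fraction $l$, the factor stated in [19] for the mean squared error is $1-l/(\kappa^4\sin^2\theta_{k-1})$, with an angle $\theta_{k-1}$ that depends on the run. The iterative-sketching Krylov methods of [17, 18] use the same orthogonalization, with possible truncation, and are also analyzed for random sketches.

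For cyclic methods without memory, a logarithmic dependence on the number of blocks goes back to Oswald [14]; see also [15], and [20] for recent tight bounds on the classical Kaczmarz method. The logarithm comes from triangular truncation [11], whose norm grows like $\frac1\pi\log q$ [1]. These rates are not accelerated.

Acceleration can be obtained by using a complete sweep as one step of a Krylov method [2, 8]. The same operator is then applied between any two orthogonalizations, so polynomial approximation applies. Lin, Song and Diakonikolas [12] instead accelerate a cyclic method by gradient extrapolation, with step sizes based on a Lipschitz constant. Neither approach covers RPLSS-GK, which orthogonalizes after every block and has no step sizes to choose.

One can also regard RPLSS-GK as flexible conjugate gradients [5, 13] for $AA^Ty=b$, with the singular preconditioners $D_{\tau_k}$. The accelerated bounds of [5, 13] require preconditioners close to a fixed one, which coordinate projectors are not. Knyazev and Lashuk [10] showed that general variable preconditioning can be as slow as steepest descent. We know of no earlier accelerated bound, and no sharp bound, for RPLSS-GK under a deterministic schedule.

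### 1.3. Our contributions

We prove matching upper and lower bounds for $q\ge2$ and all $\kappa$ above an absolute constant. They are collected in Theorem 3.7.

- For fixed blocks in cyclic order, $\nu_{\rm cyc}\asymp\kappa\log q$, with asymptotic constant $1/\pi$. The lower bound holds for every sequence of orders, so the cyclic order is asymptotically optimal.
- For fixed blocks in arbitrary orders, $\nu_{\rm ord}\asymp\kappa\sqrt q$ if $q\le\kappa^2$, and $\nu_{\rm ord}\asymp\kappa^2\log^2(eq/\kappa^2)$ otherwise. The upper bound allows repeated blocks and orders chosen by an adaptive adversary.
- For changing blocks, $\nu_{\rm part}\asymp\kappa^2\log^2q$, with asymptotic constant $2/\pi^2$.

For comparison, conjugate gradients and steepest descent need about $\kappa/2$ and $\kappa^2/2$ passes per factor $e$. The first and third results are these two counts with $\kappa$ replaced by $\frac2\pi\kappa\log q$.

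Section 2 proves the upper bounds by applying $A$ to weighted sums of the updates. Section 3 constructs the slow systems. Section 4 treats related solvers and gives an example, and Section 5 concludes.

## 2. RPLSS-GK with prescribed blocks

The following algorithm is RPLSS-GK [19] with identity weight matrix and with the sampling step replaced by a schedule. A step that sees a zero residual does nothing.

**Algorithm 2.1 (RPLSS-GK with a schedule).** Given $A,b,x_0$, for $k=1,2,\dots$ do:

1. Compute $s_k=D_{\tau_k}(b-Ax_{k-1})$.
2. If $s_k=0$, set $p_k=0$. Otherwise compute
$$y_k=A^Ts_k-\sum_{j<k,\ p_j\ne0}\frac{p_j^TA^Ts_k}{\|p_j\|^2}\,p_j,\qquad p_k=\frac{\|s_k\|^2}{\|y_k\|^2}\,y_k .$$
3. Set $x_k=x_{k-1}+p_k$.

We need three lemmas. Part (i) of the first is the projection property from [3, 19].

**Lemma 2.1.** *Let $V_k=\operatorname{span}\{A^Ts_1,\dots,A^Ts_k\}$.*

*(i) The algorithm is well defined, $p_1,\dots,p_k$ are orthogonal and span $V_k$, and $u_k$ is the orthogonal projection of $u_0$ onto $V_k^\perp$.*

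*(ii) $\|s_k\|\le\|A\|\,\|p_k\|$.*

*(iii) If $j<k$ and the sets $\tau_j,\tau_k$ are equal or disjoint, then $s_j^Ts_k=0$.*

*(iv) If every row is read infinitely often, then $u_k=0$ for all large $k$.*

*Proof.* Assume (i) for $k-1$ and let $s_k\neq0$. Since $u_{k-1}\perp V_{k-1}$, we have $y_k^Tu_{k-1}=s_k^Tr_{k-1}=\|s_k\|^2$. Hence $y_k\ne0$ and $p_k$ is the projection of $u_{k-1}$ onto $y_k$, which gives (i). Moreover $\|p_k\|=\|s_k\|^2/\|y_k\|$ and $\|y_k\|\le\|A\|\|s_k\|$, which gives (ii).

Part (iii) is clear for disjoint sets. For equal sets, $s_j^Ts_k=(A^Ts_j)^Tu_{k-1}=0$.

At most $n$ updates are nonzero. After the last one, the residual is constant and vanishes on every row that is read. Since $u_k\in\mathcal R(A^T)$, (iv) follows. ∎

For a matrix $M$, the factorization norm $\gamma_2(M)$ is the infimum of $\sup_i\|\alpha_i\|\cdot\sup_k\|\beta_k\|$ over all representations $M_{ik}=\alpha_i^T\beta_k$ by complex vectors. Rescaling and concatenating representations shows that it satisfies the triangle inequality. It is at most the largest Euclidean norm of a column, as one sees by taking $\alpha_i=e_i$. The next lemma is a version of the standard bound for Schur multipliers.

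**Lemma 2.2.** *Let $B_1,\dots,B_q$ partition the rows, put $D_i=D_{B_i}$, and let $w_k$ be finitely many orthogonal vectors. Then*

$$\Big\|\sum_iD_iA\sum_kM_{ik}w_k\Big\|\le\gamma_2(M)\,\|A\|\,\Big\|\sum_kw_k\Big\| .$$

*Proof.* Take a representation with $\|\alpha_i\|\le1$ and $\|\beta_k\|\le\gamma$, and put $z_j=\sum_k\beta_{kj}w_k$. By the Cauchy–Schwarz inequality, the square of the left side is

$$\sum_i\Big\|\sum_j\alpha_{ij}D_iAz_j\Big\|^2\le\sum_{i,j}\|D_iAz_j\|^2\le\|A\|^2\sum_j\|z_j\|^2\le\gamma^2\|A\|^2\sum_k\|w_k\|^2 .\qquad∎$$

All our upper bounds come from the following inequality. It compares a sequence of weights with $q$ approximations, the $i$-th of which may change only when block $i$ is read.

**Lemma 2.3.** *Let $B_1,\dots,B_q$ partition the rows, and let every row be read infinitely often. Let $\phi_k,c_k$ $(k\ge1)$ and $v_{ik}$ $(k\ge0)$ be real numbers such that*

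$$v_{ik}=v_{i,k-1}\ \text{ unless }\tau_k=B_i,\qquad \phi_k-v_{ik}=M_{ik}c_k .$$

*Put $J_k=\sum_i(v_{ik}-v_{i,k-1})$. Then*

$$\Big\|\sum_k\phi_kp_k\Big\|\le\kappa(A)\Big(\Big\|\sum_kJ_kp_k\Big\|+\gamma_2(M)\Big\|\sum_kc_kp_k\Big\|+\max_i|v_{i0}|\,\|u_0\|\Big).\tag{2.1}$$

*Proof.* All sums are finite by Lemma 2.1(iv). Since $Ap_k=r_{k-1}-r_k$, summation by parts gives

$$D_iA\sum_kv_{ik}p_k=v_{i0}D_ir_0+\sum_k(v_{ik}-v_{i,k-1})D_ir_{k-1}.$$

A term of the last sum can be nonzero only if $\tau_k=B_i$, and then $D_ir_{k-1}=s_k$. Summing over $i$, we find that $w=\sum_k\phi_kp_k$ satisfies

$$Aw=\sum_kJ_ks_k+\sum_iD_iA\sum_kM_{ik}c_kp_k+\sum_iv_{i0}D_ir_0 .$$

The vectors $s_k$ with $J_k\ne0$ are orthogonal by Lemma 2.1(iii). By Lemma 2.1(ii), the first term therefore has norm at most $\|A\|\|\sum J_kp_k\|$. Lemma 2.2 bounds the second term, and the third has norm at most $\max_i|v_{i0}|\,\|A\|\|u_0\|$. Finally, $w\in\mathcal R(A^T)$ gives $\|Aw\|\ge\sigma_{\min}(A)\|w\|$. ∎

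### 2.1. Cyclic order

**Theorem 2.4.** *Let $\tau_k=B_i$ for $k\equiv i\pmod q$, and let $\kappa(A)\le\kappa$. For every $\eta\in(0,1)$ and $k\ge0$,*

$$\|u_k\|\le\frac{1+\eta}{1-\eta}\Big(1+\frac{\eta}{\kappa(q+S_q)}\Big)^{-k}\|u_0\| .\tag{2.2}$$

*Proof.* Define $\rho\in(0,1)$ by $(1-\rho)/\rho=\eta/(\kappa(q+S_q))$, and put $\lambda=q(1-\rho)/(1-\rho^q)$. Let $a=a(i,k)\in\{0,\dots,q-1\}$ be the residue of $k-i$ modulo $q$. Choose

$$\phi_k=\rho^{-k}-1,\qquad v_{ik}=\lambda\rho^{a-k}-1,\qquad c_k=\rho^{-k},\qquad M_{ik}=1-\lambda\rho^{a}.$$

The number $v_{ik}$ changes only when $k\equiv i$, and its jump is $J_k=\lambda(1-\rho^q)\rho^{-k}=q(1-\rho)\rho^{-k}$.

Let $\omega$ run over the $q$-th roots of unity. Expanding a geometric series gives $\sum_\omega\omega^{-a}/(1-\rho\omega)=q\rho^a/(1-\rho^q)$. Hence

$$1-\lambda\rho^a=-(1-\rho)\sum_{\omega\ne1}\frac{\omega^{i}\,\omega^{-k}}{1-\rho\omega}.\tag{2.3}$$

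Each summand is a rank-one matrix with entries of constant modulus, and

$$|1-\rho\omega|^2=(1-\rho)^2+\rho|1-\omega|^2\ge\rho^2|1-\omega|^2 .$$

Since $\sum_{\omega\neq1}|1-\omega|^{-1}=S_q$, both $\gamma_2(M)$ and $\max_i|v_{i0}|$ are at most $S_q(1-\rho)/\rho$.

Put $X=\|\sum_k\rho^{-k}p_k\|$. Since $\sum_kp_k=u_0$, inequality (2.1) yields

$$X-\|u_0\|\le\kappa\,\frac{1-\rho}{\rho}\big((q+S_q)X+S_q\|u_0\|\big)\le\eta\,(X+\|u_0\|).$$

Thus $X\le\frac{1+\eta}{1-\eta}\|u_0\|$. By orthogonality, $\|u_k\|^2=\sum_{j>k}\|p_j\|^2\le\rho^{2k}X^2$, which proves (2.2). ∎

**Remark.** The parameter $\eta$ occurs only in the estimate. Since $x_0$ is arbitrary, a restart every $O(\kappa(q+S_q))$ steps, with a sufficiently large constant, preserves the order of the rate and bounds the storage.

### 2.2. Arbitrary orders

Fix a partition $B_1,\dots,B_q$. A *round* is a run of consecutive steps in which every $\tau_k$ is one of the blocks and every block occurs at least once.

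**Theorem 2.5.** *Let $\kappa(A)\le\kappa$, and suppose that the steps $k_0+1,\dots,k_1$ form $N$ rounds. The earlier steps are arbitrary. Then*

$$\|u_{k_1}\|^2\le\Big(1+\frac{N^2}{\kappa^2\Gamma^2}\Big)^{-1}\|u_{k_0}\|^2\tag{2.4}$$

*for each of the following values of $\Gamma$:*

*(i) $\Gamma=1+\sqrt q$;*

*(ii) $\Gamma=(2+L)\sqrt N$, where $L=\max\{0,\lceil\log_2(q/N)\rceil\}$;*

*(iii) $\Gamma=\frac52+S_q/q$, provided that $N=1$ and the round is a sweep.*

*Proof.* We may continue the schedule cyclically after step $k_1$. Let $\phi_k=0$ for $k\le k_0$, $\phi_k=t$ in round $t$, and $\phi_k=N$ for $k>k_1$. Let $v_{ik}$ count those of the $N$ rounds in which $B_i$ has been read by the end of step $k$. Let $c_k=1$ for $k_0<k\le k_1$, and $c_k=0$ otherwise.

Then $v_{i0}=0$ and $0\le J_k\le c_k$. The matrix $M_{ik}=\phi_k-v_{ik}$ has entries $0$ and $1$. For $k_0<k\le k_1$, its $k$-th column marks the blocks still unread in the current round, and its other columns vanish. By (2.1) and orthogonality,

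$$N\|u_{k_1}\|\le\kappa\,(1+\gamma_2(M))\big(\|u_{k_0}\|^2-\|u_{k_1}\|^2\big)^{1/2}.$$

It remains to show that $1+\gamma_2(M)\le\Gamma$. Case (i) follows from the column bound.

For (ii) we use the dyadic device of Rademacher and Menshov. In each round, list the blocks in reverse order of their first reading. A column of $M$ marks the first $j\le q-1$ entries of one list. Write $j=Nj'+j''$ with $0\le j''<N$, so that $j'<2^L$. Split $M=M'+M''$, where $M'$ marks the first $Nj'$ entries. The column bound gives $\gamma_2(M'')\le\sqrt N$.

By the binary expansion of $j'$, a column of $M'$ marks a disjoint union of at most $L$ intervals of its list, each of the form $(aN2^\ell,(a+1)N2^\ell]$ with integers $a\ge0$ and $0\le\ell<L$. Each block belongs to at most $NL$ such intervals over all rounds. Let $\alpha_i$ indicate the intervals containing block $i$, and let $\beta_k$ indicate those used by column $k$. This representation gives $\gamma_2(M')\le L\sqrt N$, proving (ii).

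For (iii), number the steps and blocks of the sweep by $1,\dots,q$ in reading order. Then $M_{ik}=1$ exactly when $i>k$, so that

$$qM_{ik}=\Big(a(i,k)-\frac{q-1}2\Big)+\Big(i-\frac{q+1}2\Big)+(q-k).$$

Dividing (2.3) by $1-\rho$ and letting $\rho\to1$ shows that the first term equals $-\sum_{\omega\ne1}\omega^{i-k}/(1-\omega)$. The three terms therefore have factorization norms at most $S_q$, $q/2$ and $q$. ∎

**Remark.** The theorem holds for each run separately, so the order may depend on the iterates. In particular, $\lceil\kappa(1+\sqrt q)\rceil$ rounds halve the squared error, however long and unbalanced the rounds are.

## 3. RPLSS-GK with hidden residuals

Our slow systems contain rows that make the matrix well conditioned but have zero residual whenever they are read. As in Greenbaum, Pták and Strakoš [7] and in [10], we prescribe the convergence history first and build the problem around it.

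### 3.1. Construction of the systems

Let $\mathcal A$ be a finite set of labels, and let $\mathcal T_1,\dots,\mathcal T_{n-1}$ be nonempty subsets of $\mathcal A$. We construct $A$ by stacking one $n\times n$ *packet* $A_a$ for each label $a$. Step $k$ reads the packets with labels in $\mathcal T_k$. Expectations refer to a probability distribution $\mathbb P$ on $\mathcal A$, which is only a tool in the construction.

**Lemma 3.1.** *Let $\delta_1,\dots,\delta_n>0$, and let $\mu_1,\dots,\mu_n:\mathcal A\to\mathbb R$ satisfy*

$$\mathbb E\mu_k=1,\qquad \mathbb E\mu_k^2\le2,\qquad \mu_k(a)=0\ \text{ for }a\in\mathcal T_k\quad(k<n).$$

*Suppose that $\Lambda\ge0$ and, for all $\phi\in\mathbb R^n$,*

$$\sum_{i=1}^n\delta_i\,\mathbb E\Big(\sum_{k<i}(\mu_{k+1}-\mu_k)\phi_k\Big)^2\le\Lambda^2\sum_{k=1}^n\delta_k\phi_k^2 .\tag{3.1}$$

*Then for every $\kappa>\sqrt2+\Lambda$ there is a consistent system with positive definite packets and $\kappa(A)\le\kappa$ on which Algorithm 2.1, started at $x_0=0$, gives*

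$$\|u_k\|^2=\sum_{j>k}\delta_j,\qquad 0\le k<n .$$

*Proof.* Put $f_k=\sum_{j\ge k}\sqrt{\delta_j}\,e_j$. These vectors form a basis of $\mathbb R^n$; let $f_1^*,\dots,f_n^*$ be the dual basis. Define $T_a$ by $T_af_k=\mu_k(a)f_k$. For $\epsilon>0$, set

$$G_a=\mathbb P(a)\,T_a^TT_a+\epsilon\sum_{j=1}^nf_j^*f_j^{*T},\qquad A_a=G_a^{1/2},\qquad b=Af_1 .$$

We claim that $u_{k-1}=f_k$ for $1\le k\le n$. This holds for $k=1$. If it holds for some $k<n$, then $T_af_k=0$ for $a\in\mathcal T_k$ gives

$$A^Ts_k=\sum_{a\in\mathcal T_k}G_af_k=\epsilon\,|\mathcal T_k|\,f_k^* .$$

Inductively, $V_k=\operatorname{span}\{f_1^*,\dots,f_k^*\}$, whose orthogonal complement is

$$\operatorname{span}\{f_{k+1},\dots,f_n\}=\operatorname{span}\{e_{k+1},\dots,e_n\}.$$

Lemma 2.1(i) gives $u_k=f_{k+1}$, proving the claim and the formula for the errors.

As $\epsilon\to0$, the matrix $A^TA$ tends to $\mathbb E[T_a^TT_a]$. Since $\mathbb ET_a=I$, Jensen's inequality gives $\mathbb E\|T_aw\|^2\ge\|w\|^2$. For the opposite bound, write $w=\sum_k\phi_k\sqrt{\delta_k}\,e_k$. Using $\sqrt{\delta_k}\,e_k=f_k-f_{k+1}$ with $f_{n+1}=0$, we obtain

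$$T_aw=\sum_k\mu_k\phi_k\sqrt{\delta_k}\,e_k-\sum_i\sqrt{\delta_i}\,e_i\sum_{k<i}(\mu_{k+1}-\mu_k)\phi_k .$$

Minkowski's inequality and (3.1) give $(\mathbb E\|T_aw\|^2)^{1/2}\le(\sqrt2+\Lambda)\|w\|$. Hence $\kappa(A)\le\kappa$ for small $\epsilon$. ∎

We verify (3.1) one sweep at a time. Let $n=Nq+1$, let $I_t$ be the set of steps in sweep $t$, and suppose that, for some $\rho\in(0,1)$,

$$\sum_{k\in I_t}\delta_k=\rho^{2t}\quad(1\le t\le N),\qquad \delta_n=\sum_{t>N}\rho^{2t}.\tag{3.2}$$

The errors in Lemma 3.1 then satisfy $\|u_{tq}\|=\rho^t\|u_0\|$ for $t\le N$. The following estimate is a weighted Hardy inequality.

**Lemma 3.2.** *Assume (3.2), and let $h\ge1$ be an integer. Let $Z_1,\dots,Z_{Nq}$ be random variables with $\mathbb E[Z_kZ_{k'}]=0$ whenever $k\in I_t$, $k'\in I_{t'}$ and $t\not\equiv t'\pmod h$. Suppose that, for all $t$ and $\phi$,*

$$\mathbb E\Big(\sum_{k\in I_t}Z_k\phi_k\Big)^2\le\zeta^2\rho^{-2t}\sum_{k\in I_t}\delta_k\phi_k^2 .\tag{3.3}$$

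*Then*

$$\sum_{i=1}^n\delta_i\,\mathbb E\Big(\sum_{k<i}Z_k\phi_k\Big)^2\le\zeta^2H^2\sum_k\delta_k\phi_k^2,\qquad H^2=\frac{1+\rho^h}{(1-\rho^2)(1-\rho^h)} .$$

*Proof.* Put $a_t=(\sum_{k\in I_t}\delta_k\phi_k^2)^{1/2}$ for $t\le N$, and $a_t=0$ otherwise. Setting some $\phi_k$ to zero shows that (3.3) also bounds partial sums within a sweep. For $i\in I_j$, the Cauchy–Schwarz inequality therefore gives

$$\mathbb E\Big(\sum_{k<i}Z_k\phi_k\Big)^2\le\zeta^2\sum_{t,t'\le j,\ t\equiv t'}\rho^{-t-t'}a_ta_{t'} ,$$

where congruences are modulo $h$. For $i=n$ this holds with every $j>N$. Multiplying by $\delta_i$ and using (3.2), we bound the required sum by

$$\zeta^2\sum_{t\equiv t'}\rho^{-t-t'}a_ta_{t'}\sum_{j\ge\max(t,t')}\rho^{2j}=\frac{\zeta^2}{1-\rho^2}\sum_{t\equiv t'}\rho^{|t-t'|}a_ta_{t'} .$$

Now use $2a_ta_{t'}\le a_t^2+a_{t'}^2$ and $\sum_{j\in\mathbb Z}\rho^{h|j|}=(1+\rho^h)/(1-\rho^h)$. ∎

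The functions $\mu_k$ are translates of one profile, constructed in Appendix A.

**Lemma 3.3.** *For every $g\ge2$ there are $\psi:\mathbb Z_g\to\mathbb R$, $\beta\in(0,\frac12)$ and $\Delta>0$ with the following properties. Here $\xi$ is uniform on $\mathbb Z_g$.*

*(i) $\psi(0)=-1$, $\mathbb E\psi(\xi)=0$, and $\varsigma:=(\mathbb E\psi(\xi)^2)^{1/2}\le1$.*

*(ii) For all real $c_0,\dots,c_{g-1}$,*

$$\mathbb E\Big(\sum_jc_j\big(\psi(j+1-\xi)-\psi(j-\xi)\big)\Big)^2\le\frac{\Delta^2}g\sum_jc_j^2 .$$

*(iii) The number $\vartheta_g:=\Delta/\sqrt{1-2\beta}+2\varsigma/\sqrt\beta$ satisfies $\vartheta_g\le(\pi+o(1))/\log g$ as $g\to\infty$. In particular, $\vartheta_g\le C/\log g$ for all $g\ge2$, with an absolute constant $C$.*

From now on let $\kappa>\sqrt2$, and write $R_g=(\kappa-\sqrt2)/\vartheta_g$.

**Proposition 3.4.** *Consider $N$ sweeps, each cut into $g\ge2$ nonempty consecutive segments numbered $0,\dots,g-1$. Let $\xi_t(a)$ be the segment in which packet $a$ is read during sweep $t$. Suppose that every $\xi_t$ is uniform under $\mathbb P$, and that $\xi_t,\xi_{t'}$ are independent whenever $t\not\equiv t'\pmod h$. If $\nu>0$ and*

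$$\Big(1+\frac\nu2\Big)\Big(1+\frac{2\nu}h\Big)<R_g^2,\tag{3.4}$$

*then there is a system with $\kappa(A)\le\kappa$ on which $\|u_{tq}\|=e^{-t/\nu}\|u_0\|$ for $0\le t\le N$.*

*Proof.* Put $\rho=e^{-1/\nu}$. In sweep $t$, give every step the weight $\beta\rho^{2t}/q$. Add $(1-2\beta)\rho^{2t}/g$ at the last step of each segment, and a further $\beta\rho^{2t}$ at the last step of the sweep. Choose $\delta_n$ as in (3.2). The weights then satisfy (3.2).

For a step $k$ in segment $j$ of sweep $t$, let

$$\mu_k=1+\psi(j-\xi_t),$$

and let $\mu_n=1$. By Lemma 3.3(i), these functions have mean one and second moment at most two. Also, $\mu_k$ vanishes on the packets read at step $k$.

The increment $\mu_{k+1}-\mu_k$ is the sum of three families, each zero except as listed:

$$\begin{aligned}
Z_k^{(1)}&=\psi(j+1-\xi_t)-\psi(j-\xi_t)&&\text{if $k$ ends segment $j\le g-2$ of sweep $t$},\\
Z_{tq}^{(2)}&=-\psi(g-1-\xi_t)&&\text{for }1\le t\le N,\\
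Z_{tq}^{(3)}&=\psi(-\xi_{t+1})&&\text{for }1\le t<N .
\end{aligned}$$

All these variables have mean zero. Within sweep $t$, the first two families depend only on $\xi_t$, and the third depends only on $\xi_{t+1}$. Each family thus satisfies the orthogonality assumption of Lemma 3.2.

By Lemma 3.3(ii) and the choice of weights, (3.3) holds for the first family with $\zeta=\Delta/\sqrt{1-2\beta}$. It holds for each of the others with $\zeta=\varsigma/\sqrt\beta$. Lemma 3.2 and Minkowski's inequality now give (3.1) with $\Lambda=\vartheta_gH$.

Since $1/(1-e^{-x})\le1+1/x$ for $x>0$, the left side of (3.4) is at least $H^2$. Hence $\sqrt2+\Lambda<\kappa$, and Lemma 3.1 applies. ∎

### 3.2. Sharp rates

**Theorem 3.5.** *For every $q\ge2$ and every sequence $\Pi$ of permutations,*

$$\nu_\Pi\ge R_q-\tfrac54,\qquad \nu_{\rm part}\ge2R_q^2-2 .$$

*Proof.* For the first bound, take the $q$ blocks as packets and let $\mathbb P$ be uniform. Let each segment be a single step, so that $g=q$, and take $h=1$. Every $\xi_t$ is a bijection and is therefore uniform. Since $(1+\nu/2)(1+2\nu)<(\nu+5/4)^2$, condition (3.4) holds for $\nu=R_q-5/4$ whenever this number is positive.

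For the second bound, take $\mathcal A=\mathbb Z_q^N$ with the uniform distribution. In sweep $t$, read packet $a$ at position $a_t$. The variables $\xi_t(a)=a_t$ are independent, so $h$ may be arbitrarily large. Every positive $\nu<2R_q^2-2$ then satisfies (3.4).

In both cases $W_N\ge e^{-N/\nu}$ for every $N$. ∎

With only $q$ packets, the positions in different sweeps cannot all be independent. We use the finite field construction of pairwise independent variables familiar from universal hashing [4].

**Theorem 3.6.** *Let $d,\ell$ be integers with $2^d\le q$ and $1\le\ell\le d/2$. Put $h=2^{d-\ell}$, and assume that $R:=R_{2^\ell}\ge6$. Then*

$$\nu_{\rm ord}\ge\tfrac13\min\{R^2,\ R\sqrt h\}.$$

*Proof.* Label $2^d$ of the blocks by pairs $(x,y)\in\mathbb F_h\times\mathbb F_2^\ell$, and let $\mathbb P$ be uniform on these blocks. Since $\ell\le d-\ell$, there is a surjective $\mathbb F_2$-linear map $P:\mathbb F_h\to\mathbb F_2^\ell$. Let $\alpha_t$ run through the field $\mathbb F_h$ with period $h$, and set

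$$\xi_t(x,y)=y+P(\alpha_tx).$$

Identify $\mathbb F_2^\ell$ with the $g=2^\ell$ segment numbers by a fixed bijection. In sweep $t$, read the blocks in order of their segment numbers, placing the unlabeled blocks in segment $0$.

Given $x$, the variable $\xi_t$ is uniform. If $t\not\equiv t'\pmod h$, the difference $\xi_t-\xi_{t'}=P((\alpha_t-\alpha_{t'})x)$, computed in $\mathbb F_2^\ell$, is uniform and depends only on $x$. Hence $\xi_t$ and $\xi_{t'}$ are independent.

The number $\nu=\frac13\min\{R^2,R\sqrt h\}$ is at least $2$. The left side of (3.4) is therefore at most $\nu+2\nu^2/h\le\frac59R^2$. Proposition 3.4 applies for every $N$. ∎

We can now combine the two sections.

**Theorem 3.7.** *There is an absolute constant $\kappa_0$ such that, for all $q\ge2$ and $\kappa\ge\kappa_0$,*

$$\nu_{\rm cyc}\asymp\kappa\log q,\qquad \nu_{\rm part}\asymp\kappa^2\log^2q,$$

$$\nu_{\rm ord}\asymp\begin{cases}\kappa\sqrt q,&q\le\kappa^2,\\ \kappa^2\log^2(eq/\kappa^2),&q>\kappa^2.\end{cases}$$

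*Moreover, as $\min\{\kappa,q\}\to\infty$,*

$$\nu_{\rm cyc}\sim\inf_\Pi\nu_\Pi\sim\frac1\pi\,\kappa\log q,\qquad \nu_{\rm part}\sim\frac2{\pi^2}\,\kappa^2\log^2q .$$

*Proof.* Let $\eta\to1$ in Theorem 2.4, and apply Theorem 2.5(iii) to each sweep. Using $1/\log(1+x)\le1+1/x$, we obtain

$$\nu_{\rm cyc}\le\kappa\Big(1+\frac{S_q}q\Big)+\frac1q,\qquad \nu_{\rm part}\le2\kappa^2\Big(\frac52+\frac{S_q}q\Big)^2+2 .\tag{3.5}$$

Theorem 3.5 and Lemma 3.3(iii) give the matching lower bounds, including the asymptotic constants.

For $\nu_{\rm ord}$, (2.4) shows that any $N\ge\kappa\Gamma$ sweeps halve the squared error, and then $\nu_{\rm ord}\le2N/\log2$. If $q\le\kappa^2$, use Theorem 2.5(i) with $N=\lceil\kappa(1+\sqrt q)\rceil$. If $Q:=q/\kappa^2>1$, use Theorem 2.5(ii) with

$$N=\big\lceil\kappa^2(2+\lceil\log_2Q\rceil)^2\big\rceil .$$

Here $N\ge\kappa^2$, so $L\le\lceil\log_2Q\rceil$ and $\kappa\Gamma\le N$.

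For $q\le3$, the lower bound follows from $\nu_{\rm ord}\ge\nu_{\rm cyc}$. For $q\ge4$, apply Theorem 3.6 with $d=\lfloor\log_2q\rfloor$. By Lemma 3.3(iii), $R\gtrsim\kappa\ell$, and $R\ge6$ once $\kappa_0$ is large.

If $q\le\kappa^2$, take $\ell=1$. Then $h\ge q/4$, and the bound is of order at least $\kappa\sqrt q$.

If $Q>1$, take $\ell=\max\{1,\lfloor\frac14\log_2Q\rfloor\}\le d/2$. Then

$$h\ge\kappa^2Q\,2^{-\ell-1}\ge\kappa^2\ell^2/4,$$

so the bound is of order at least $\kappa^2\ell^2\asymp\kappa^2\log^2(eQ)$. ∎

**Remark.** In these examples all blocks have the same size and every step strictly reduces the error. The matrices are tall, have full column rank, and depend on the schedule and on $N$. The lower bounds therefore do not apply to sets drawn at random independently of $A$. They are also specific to this algorithm: conjugate gradients can spend one sweep on each product with $A^TA$ and so avoid the logarithm.

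## 4. Related solvers and an example

Let $C_1,\dots,C_q\in\mathbb R^{m\times m}$ be positive semidefinite, with positive definite sum. Modify Algorithm 2.1 by taking $s_k=C_{i_k}r_{k-1}$ and replacing the numerator $\|s_k\|^2$ by $s_k^Tr_{k-1}$.

**Corollary 4.1.** *Theorems 2.4 and 2.5 hold for the modified algorithm, where reading block $i$ means using $C_i$, with $\kappa$ replaced by*

$$\kappa_\star=\inf_{c_1,\dots,c_q>0}\kappa\Big(\big(\textstyle\sum_ic_iC_i\big)^{1/2}A\Big).$$

*Proof.* Stack the blocks $(c_iC_i)^{1/2}A$ into a matrix $\widetilde A$, and transform $b$ in the same way. The solution set is unchanged, and $\widetilde A^T\widetilde A=A^T(\sum_ic_iC_i)A$. Algorithm 2.1 applied to $\widetilde A$ uses the directions $c_{i_k}A^TC_{i_k}r_{k-1}$, so it produces the same iterates as the modified algorithm. Apply the theorems and take the infimum. ∎

We note three special cases.

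- For $C_i=D_{B_i}$, RPLSS-GK attains the bounds for the best scaling of its blocks, without computing that scaling.
- For overlapping sets that cover each row at least once and at most $r$ times, $\kappa_\star\le\sqrt r\,\kappa(A)$. This includes every periodic pattern of missing rows that eventually reads each row.
- If $AA^T$ is positive definite, the modified algorithm is untruncated flexible conjugate gradients for $AA^Ty=b$, under the substitution $x=A^Ty$. Although variable preconditioning can destroy acceleration [10], switching among $q$ fixed preconditioners does not. In any order, $O(\kappa_\star\sqrt q)$ rounds halve the error in the energy norm.

**Corollary 4.2.** *Let $A$ have full column rank, let $b$ be arbitrary, and run the column-action solver RPLSS-GCD of [19] with prescribed sets of columns, skipping steps whose sketch is zero. Then Theorems 2.4 and 2.5 hold with $\|u_k\|$ replaced by $\|A(x_k-A^\dagger b)\|$.*

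*Proof.* Put $z_k=b-Ax_k$. The solver orthogonalizes $AD_{\tau_k}A^Tz_{k-1}$ against the earlier changes of $z$ and minimizes $\|z\|$ along the resulting direction. This is Algorithm 2.1 for the system $A^Tz=0$. The solution of that system closest to $z_0$ is $b-AA^\dagger b$, so the error is $A(x_k-A^\dagger b)$. Finally, $\kappa(A^T)=\kappa(A)$. ∎

**Example 4.3.** The experiments in [19] read half of the rows at each step, which corresponds to $q=2$. Here $S_2=\frac12$. Appendix A, with $K=1$ and $\beta=\frac14$, gives $\Delta=4$, $\varsigma=1$ and $\vartheta_2=4+4\sqrt2$. By (3.5) and Theorem 3.5,

$$\nu_{\rm cyc}\le\frac54\kappa+\frac12,\qquad \nu_{\rm part}\ge2\Big(\frac{\kappa-\sqrt2}{4+4\sqrt2}\Big)^2-2 .$$

For $\kappa=10^4$, alternating between two fixed halves gives $\nu\le12{,}501$. Splitting the rows into new halves in every sweep can give $\nu>2\times10^6$, although each row is still read exactly once per sweep. These figures are evaluations of the bounds, not experimental results.

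## 5. Conclusions

We have determined the worst-case rate of RPLSS-GK when its row sets are prescribed.

- With fixed blocks in cyclic order, the method is accelerated without sampling or tuning. It needs asymptotically $\frac1\pi\kappa\log q$ sweeps per factor $e$, and no sequence of orders improves this constant.
- With fixed blocks in uncontrolled orders, it remains accelerated for $q\le\kappa^2$, at a sharp cost of order $\sqrt q$.
- With changing blocks, its worst-case dependence on $\kappa$ is that of steepest descent.

We have not determined the leading constant of $\nu_{\rm ord}$, or whether the lower bounds hold for matrices of full row rank. The effect of rounding errors also remains open.

## Appendix A. Details of $\psi$

We prove Lemma 3.3. For an integer $1\le K\le g/2$, put

$$\Omega=\{e^{2\pi\mathrm i j/g}:K\le j\le g-K\},\qquad S=\sum_{\omega\in\Omega}\frac1{|1-\omega|},$$

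$$\psi(j)=-\frac1S\sum_{\omega\in\Omega}\frac{\omega^j}{|1-\omega|},\qquad \Delta=\frac gS .$$

The set $\Omega$ is closed under conjugation and does not contain $1$. Thus $\psi$ is real, has mean zero, and satisfies $\psi(0)=-1$. Parseval's identity gives

$$\varsigma^2=S^{-2}\sum_{\omega\in\Omega}|1-\omega|^{-2}\le1,$$

which proves (i).

Next,

$$\psi(j+1)-\psi(j)=\frac1S\sum_{\omega\in\Omega}\frac{1-\omega}{|1-\omega|}\,\omega^j .$$

By Parseval's identity, the expectation in (ii) equals $S^{-2}\sum_{\omega\in\Omega}|\sum_jc_j\omega^j|^2$. This is at most $gS^{-2}\sum_jc_j^2$, which proves (ii).

For $1\le j\le g/2$ we have $4j/g\le|1-e^{2\pi\mathrm i j/g}|\le2\pi j/g$. Therefore

$$S\ge\frac g\pi\sum_{K\le j<g/2}\frac1j\ge\frac g\pi\log\frac g{2K},\qquad \varsigma^2\le\frac{g^2}{8S^2}\sum_{j\ge K}\frac1{j^2}\le\frac{\Delta^2}{4K}.$$

For $2K<g$ it follows that

$$\vartheta_g\le\frac{\pi}{\log(g/(2K))}\Big(\frac1{\sqrt{1-2\beta}}+\frac1{\sqrt{K\beta}}\Big).$$

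For large $g$, choose $K=\lceil\log g\rceil$ and $\beta=K^{-1/2}$. This gives $\vartheta_g\le(\pi+o(1))/\log g$. For the finitely many remaining $g$, choose $K=1$ and $\beta=\frac14$. This proves (iii). ∎
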